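# The Path From Noise to Larger Rashomon Ratios Holds Without Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rashomon ratio measures how much of a hypothesis space is occupied by near-optimal models, and large ratios help explain why simple models are often accurate. Semenova, Chen, Parr, and Rudin proved that Gaussian attribute noise increases the Rashomon ratio of ridge regression. Their proof first averages the loss over the noise. It therefore does not describe the noisy dataset that an analyst holds, whose ratio can differ by a factor exponential in the dimension. In this work, we remove the averaging. For every dataset, sample size, and dimension, we prove that the ratio of the observed noisy dataset grows at least as fast as the averaged ratio. This holds conditionally under a coupling, and hence for the mean, the geometric mean, and every power mean of order $p\ge-2$. We also give a high-probability version. At $p=-2$, we extend the result to noise of any distribution and any covariance. Finally, we show that the growth factor and both ranges of $p$ are optimal, and that no other smooth loss with positive curvature can replace the squared loss.

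## 1 Introduction

On noisy data, a simple model frequently predicts as well as a complicated one. One explanation goes through the Rashomon effect (Breiman, 2001): when good models are plentiful, some of them tend to be simple (Semenova et al., 2022). Semenova et al. (2023) proposed that noise is what makes good models plentiful, and they described a path from noise to large Rashomon ratios. Their Theorem 7 covers this path from end to end. It says that additive Gaussian attribute noise increases the Rashomon ratio of ridge regression.

That theorem is proved for the *averaged* loss, in which the noise has been integrated out and survives only as an extra ridge penalty. An analyst sees one draw of the noise and computes the Rashomon set of that draw. We call its ratio the *realized* ratio. The two ratios agree in the limit of many samples and fixed dimension, but they can be exponentially far apart when features outnumber samples.

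Our thesis is that averaging understates the effect of noise. Suppose that raising the noise level multiplies the averaged ratio by $\kappa$. We prove three things.

1. Under Gaussian noise, the realized ratio is multiplied by at least $\kappa$ in every power mean of order $p\ge-2$, and even conditionally on the less noisy dataset under a suitable coupling (Theorem 2 and Corollary 3). No assumption on the data is needed.
2. For $p=-2$, the power mean inequality holds for arbitrary centered noise, including discrete noise and noise that is correlated across features (Theorem 4).
3. The factor $\kappa$, the ranges of $p$, and the restriction to squared loss cannot be relaxed (Propositions 5 and 6).

## 2 Related Work

**Noise and the Rashomon set.** Semenova et al. (2022) introduced the Rashomon ratio and computed the Rashomon volume for ridge regression. Semenova et al. (2023) combined that formula with the equivalence between noise and regularization (Bishop, 1995). We keep their model and their normalization. Boner et al. (2024) quantified how noise regularizes trees and linear models. Fox et al. (2026) studied the position and shape of the Rashomon set under label noise, again for losses averaged over the noise, and observed that its volume can shrink for logistic loss. We know of no earlier comparison of realized ridge Rashomon ratios across levels of attribute noise.

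**Orderings of noisy matrices.** Hösli et al. (2005) showed that the regularized determinant of a Gaussian matrix increases stochastically with the mean of the matrix. A recent preprint (arXiv:2612.44485) proves stochastic monotonicity of noncentral Wishart eigenvalues. These results hold the noise fixed and give a direction of change. We vary the noise and compare the change with an exact deterministic rate. The closest scalar antecedent is the ordering of unit-mean Rician variables (Tepedelenlioglu et al., 2011).

**Tools.** An auxiliary lemma uses the eigenvalue diffusion of Bru (1989). Its proof draws on the approach of Herbst and Pitt (1991) to monotone diffusions and on the preservation theorem of Proschan and Sethuraman (1977). For general noise, we combine the expansion of expected determinants from Marcus et al. (2015) with a domination theorem of Lyons (2003).

## 3 Notation and Definitions

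Fix a matrix $X\in\mathbb R^{n\times m}$ with rows $x_i$, labels $y\in\mathbb R^n$, a penalty $C>0$, and a Rashomon parameter $\theta>0$. The analyst observes the matrix $Z$ with rows $z_i=x_i+\epsilon_i$. The $\epsilon_i$ are independent, have mean zero, and share a covariance matrix $\Lambda$. The ridge objective and its quadratic part are
$$\hat L(\omega)=\tfrac1n\|Z\omega-y\|^2+C\|\omega\|^2,\qquad H=\tfrac1nZ^TZ+CI .$$
The Rashomon set $\{\omega:\hat L(\omega)\le\min\hat L+\theta\}$ is the ellipsoid $(\omega-\hat\omega)^TH(\omega-\hat\omega)\le\theta$. Averaging the loss over the noise replaces $H$ by $\mathbb EH=\frac1nX^TX+CI+\Lambda$.

The hypothesis space is $\mathcal F_\Lambda=\{\omega:\omega^T(CI+\Lambda)\omega\le\hat L_{\max}\}$. For $\Lambda=\lambda I$, this is the ball used by Semenova et al. (2023). As they do, we divide the volume of the ellipsoid by the volume of the hypothesis space.

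**Definition 1 (Realized and averaged Rashomon ratios).** The realized ratio $R$ and the averaged ratio $\bar R$ are
$$R=\Big(\frac{\theta}{\hat L_{\max}}\Big)^{m/2}\sqrt{\frac{\det(CI+\Lambda)}{\det H}},\qquad \bar R=\Big(\frac{\theta}{\hat L_{\max}}\Big)^{m/2}\sqrt{\frac{\det(CI+\Lambda)}{\det \mathbb EH}} .$$
We write $D=(\bar R/R)^2=\det H/\det\mathbb EH$.

The constant $\hat L_{\max}$ cancels from all our comparisons. Every model in the Rashomon set has $C\|\omega\|^2\le\|y\|^2/n+\theta$. So the ellipsoid lies inside $\mathcal F_\Lambda$ for every draw once $\hat L_{\max}\ge(1+\|\Lambda\|/C)(\|y\|^2/n+\theta)$.

*Gaussian noise of level $\lambda$* means $Z_\lambda=X+\sqrt\lambda\,G$, where $G$ has independent standard normal entries. In this case we write $R_\lambda$, $\bar R_\lambda$, and $D_\lambda$. If $\sigma_1^2,\dots,\sigma_m^2$ are the eigenvalues of $X^TX/n$ and $\lambda_1<\lambda_2$, then
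$$\kappa:=\frac{\bar R_{\lambda_2}}{\bar R_{\lambda_1}}=\prod_{j=1}^m\sqrt{\frac{1+\sigma_j^2/(C+\lambda_1)}{1+\sigma_j^2/(C+\lambda_2)}} .\tag{1}$$
Theorem 7 of Semenova et al. (2023) is the statement that $\kappa>1$ for $X\ne0$.

For a positive random variable, let $\|R\|_p=(\mathbb ER^p)^{1/p}$ for $p\neq0$, and let $\|R\|_0=\exp\mathbb E\log R$.

## 4 The Realized Ratio Grows at Least as Fast as the Averaged Ratio

We first check that the realized ratio is not a small perturbation of the averaged one. Let $m>n$ and $r=\lambda/(C+\lambda)$, and let $\nu_j$ be the eigenvalues of $(\mathbb EH)^{-1}H$. On the kernel of $Z$, we have $\omega^TH\omega\le(1-r)\,\omega^T(\mathbb EH)\omega$. Thus at least $m-n$ of the $\nu_j$ are at most $1-r$. Since $\mathbb E\sum_j\nu_j=m$,
$$\mathbb E\log\frac{R_\lambda}{\bar R_\lambda}=\frac12\,\mathbb E\sum_j(\nu_j-1-\log\nu_j)\ge\frac{(m-n)r^2}{4}.$$
A discrepancy of this size could cancel the growth in (1) if it ever decreased with $\lambda$. Our main theorem shows that it never does.

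**Theorem 2 (Realized Rashomon ratio increases with noise).** *Consider any $X\in\mathbb R^{n\times m}$, any $C>0$, and Gaussian noise levels $0\le\lambda_1<\lambda_2$. Let $\kappa$ be as in (1). The datasets $Z_{\lambda_1}$ and $Z_{\lambda_2}$ can be defined on one probability space so that, almost surely,*
$$\mathbb E\big[R_{\lambda_2}\mid Z_{\lambda_1}\big]\ \ge\ \Big(\mathbb E\big[R_{\lambda_2}^{-2}\mid Z_{\lambda_1}\big]\Big)^{-1/2}\ \ge\ \kappa\,R_{\lambda_1}.$$

The proof is in Appendix A. The idea is that curvature of the loss, which makes the Rashomon set small, has three sources: signal, noise, and penalty. The averaged loss treats them as interchangeable, since it depends only on the sums $\sigma_j^2+\lambda+C$. On the realized dataset, we show that a unit of noise adds no more to the determinant than a unit of penalty or a unit of signal, as measured by any increasing concave function. A scaling identity turns these two comparisons into the exact factor $\kappa$.

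The next corollary does not depend on the coupling.

**Corollary 3 (Growth in mean and with high probability).** *In the setting of Theorem 2, let $k=\min(n,m)$.*

*(a) For every $p\ge-2$, we have $\|R_{\lambda_2}\|_p\ge\kappa\|R_{\lambda_1}\|_p$. In particular, $\mathbb ER_\lambda$ and $\mathbb E\log R_\lambda$ are strictly increasing in $\lambda$ when $X\ne0$.*

*(b) For every joint distribution of the two noisy datasets and every $t>0$,*
$$\mathbb P\big(R_{\lambda_2}\le e^{-t}\kappa R_{\lambda_1}\big)\le\exp\Big(-\frac{nCt^2}{2\lambda_2k}\Big).$$

The proof is in Appendix C. Part (b) covers independent draws, and it also covers adding fresh noise to an already noisy dataset. For example, fix $C,\lambda_1,\lambda_2$, and suppose that $\Omega(k)$ of the $\sigma_j^2$ exceed a positive constant. Then $\log\kappa=\Omega(k)$. Taking $t=\frac12\log\kappa$ gives $R_{\lambda_2}\ge e^{\Omega(k)}R_{\lambda_1}$ with probability $1-e^{-\Omega(nk)}$, whatever the relation between $n$ and $m$.

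**Consequence for the path.** The argument from noise to larger ratios now applies to the Rashomon set that the analyst computes, including when there are far more features than samples.

## 5 The Ratio Grows under Noise of Any Distribution and Any Covariance

Measurement errors can be discrete, skewed, unequal across features, or correlated. The endpoint $p=-2$ of Corollary 3(a) survives all of these changes.

**Theorem 4 (Growth under arbitrary noise).** *Consider any $X$, any $C>0$, and two noise models as in Section 3 with covariances $\Lambda_1\preceq\Lambda_2$. The noise distributions are otherwise arbitrary and may differ between samples and between the two models. Let $R_1,R_2$ and $\bar R_1,\bar R_2$ be the corresponding ratios. Then*
$$\frac{\|R_2\|_{-2}}{\|R_1\|_{-2}}\ \ge\ \frac{\bar R_2}{\bar R_1}\ \ge\ 1 .$$

The proof is in Appendix D. It expresses $\mathbb ED$ as an average over random bases of $\mathbb R^m$ made of signal, noise, and penalty vectors. Additional noise can only exchange a basis vector for a noise vector, and no such exchange increases the quantity being averaged.

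Taking $\Lambda_1=0$ gives $\mathbb ED\le1$. By Markov's inequality, $\mathbb P(R\le e^{-t}\bar R)\le e^{-2t}$ in every dimension and for every noise distribution.

**Consequence for the path.** An analyst who knows only the covariance of the noise can use the averaged ratio as a lower bound for the realized one, up to a constant factor that depends only on the desired confidence.

## 6 The Factor, the Exponent, and the Loss Cannot Be Improved

**Proposition 5 (Sharpness).** *Parts (a)–(c) concern Gaussian noise.*

*(a) For $m=1$, equality holds in Corollary 3(a) at $p=-2$. For any $X$ and any $p\ge-2$, if each sample is repeated $N$ times before noise is added, then $\|R_{\lambda_2}\|_p/\|R_{\lambda_1}\|_p\to\kappa$ as $N\to\infty$.*

*(b) For every $p<-2$ and $\lambda>0$, there is a nonzero $X$ with $\|R_\lambda\|_p<R_0$.*

*(c) For $m=1$, no coupling gives $R_{\lambda_2}\ge R_{\lambda_1}$ almost surely.*

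*(d) For every $p>-2$, the inequality in Corollary 3(a) fails for some dataset and some noise levels when the noise is $\pm\sqrt\lambda$ with equal probabilities.*

The proof is in Appendix E. By (b) and (d), $p=-2$ is the only exponent for which Theorem 4 holds. By (c), the theorem of Semenova et al. (2023) cannot be made to hold draw by draw.

One might still hope to change the loss. This fails even for the averaged ratio.

**Proposition 6 (Only the squared loss has this property).** *Let $\ell:\mathbb R\to\mathbb R$ be smooth with $\ell''>0$, and suppose that $\ell$ and each of its derivatives grow at most exponentially. Replace the squared loss by $\ell(y_i-\omega^Tz_i)$, keeping the penalty, the Gaussian noise, and the hypothesis spaces. If $\ell$ is not a quadratic polynomial, then there are a dataset, parameters $C,\theta>0$, and levels $0<\lambda_1<\lambda_2$ for which the averaged Rashomon ratio is strictly smaller at $\lambda_2$ than at $\lambda_1$.*

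The proof is in Appendix F.

## 7 Limitations

As in Semenova et al. (2023), the hypothesis space contracts as the noise grows. Our results concern the ratio, and the Rashomon volume alone may decrease. The coupling in Theorem 2 comes from an existence theorem and need not be the one that adds fresh noise. For that coupling, we have Corollary 3. For Gaussian noise with general covariances $\Lambda_1\preceq\Lambda_2$, we prove only the case $p=-2$, and we do not know whether the conditional statement holds. We do not treat label noise or discrete hypothesis spaces.

## Conclusion

For ridge regression, the increase of the Rashomon ratio under attribute noise is a property of the observed dataset. The averaged calculation gives a lower bound on that increase at every sample size and dimension, and this bound is the best possible in terms of the spectrum of the data.

# Supplemental Materials

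## A Proof for Theorem 2

Let $c=nC$, $k=\min(n,m)$, and $\mathcal D(Z)=\det(Z^TZ+cI)$. For $s\in[0,\infty)^k$, let $A(s)$ be the $n\times m$ matrix with diagonal entries $\sqrt{s_j}$ and zeros elsewhere.

Both $\mathcal D$ and the law of $G$ are invariant under left and right multiplication by orthogonal matrices. We may therefore assume that $X=A(s)$. Put $s_j=0$ for $k<j\le m$. Then
$$D_\lambda=\frac{\mathcal D(Z_\lambda)}{B(\lambda)},\qquad B(\lambda)=\prod_{j=1}^m(s_j+n\lambda+c).$$

Let $\zeta_j$ be column $j$ of $Z$, and let $Y$ be $Z$ without that column. The Schur complement formula gives
$$\mathcal D(Z)=c\,d_j+\zeta_j^TQ_j\zeta_j,\qquad 0\preceq Q_j\preceq d_jI_n,\tag{2}$$
where $d_j=\det(Y^TY+cI)$ and $Q_j=c\,d_j(YY^T+cI)^{-1}$. Neither depends on $\zeta_j$.

Call $\psi:\mathbb R\to\mathbb R$ a *test function* if it is smooth, convex, nonincreasing, and zero for all large arguments.

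We write $s\prec s'$ if $s'$ majorizes $s$. This means that the totals agree and that, for each $q$, the $q$ largest entries of $s'$ sum to at least as much as those of $s$. The standard facts about majorization that we use are in Marshall et al. (2011). We prove the following auxiliary lemma in Appendix B.

**Lemma 7.** *Let $\psi$ be a test function, let $\lambda>0$, and let $U(s)=\mathbb E\,\psi\big(\mathcal D(A(s)+\sqrt\lambda G)\big)$. Then (i) $U$ is convex in each coordinate, and (ii) $U(s)\le U(s')$ whenever $s\prec s'$.*

*Proof of Theorem 2.* Fix a test function $\psi$. We show that $V(\lambda)=\mathbb E\psi(D_\lambda)$ is nondecreasing.

Fix $\lambda>0$, write $B=B(\lambda)$, and set
$$F(Z)=\psi(\mathcal D(Z)/B),\qquad u(A)=\mathbb EF(A+\sqrt\lambda G).$$
Since $\mathcal D(Z)\ge c^{m-1}\|Z\|_F^2$, the function $F$ is smooth with compact support. This justifies every differentiation and integration by parts below. Let $\partial_{ij}$ denote the derivative in entry $(i,j)$, and define
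$$b_j=\sum_{i=1}^n\partial_{ij}^2u(X),\qquad M=\mathbb E[D_\lambda\psi'(D_\lambda)],\qquad K_j=\frac{\mathbb E[d_j\psi'(D_\lambda)]}{B}.$$
The heat equation and the chain rule give
$$V'(\lambda)=\sum_{j=1}^m\Big(\frac{b_j}{2}-\frac{nM}{s_j+n\lambda+c}\Big).\tag{3}$$
We show that each summand is nonnegative.

**Step 1. A scaling identity.** By (2),
$$\sum_iZ_{ij}\,\partial_{ij}F(Z)=2\psi'(\mathcal D/B)\,\frac{\mathcal D-c\,d_j}{B}.$$
Take expectations at $Z=Z_\lambda$ and apply Gaussian integration by parts on the left. This yields
$$2M=\sqrt{s_j}\,\partial_{jj}u(X)+\lambda b_j+2cK_j,\tag{4}$$
where the first term is read as zero if $s_j=0$.

**Step 2. Comparing noise with the penalty.** Since $\psi''\ge0$, $\psi'\le0$, and $\operatorname{tr}Q_j\le nd_j$, we have
$$\sum_i\partial_{ij}^2F=\psi''\,\frac{4\|Q_j\zeta_j\|^2}{B^2}+\psi'\,\frac{2\operatorname{tr}Q_j}{B}\ \ge\ \frac{2nd_j\psi'}{B}.$$
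Taking expectations gives
$$2K_j\le b_j/n.\tag{5}$$

**Step 3. Comparing noise with the signal.** We claim that
$$\sqrt{s_j}\,\partial_{jj}u(X)\le s_jb_j/n.\tag{6}$$
Both sides vanish if $s_j=0$, so assume $s_j>0$. Let $U$ be the function in Lemma 7 for the test function $\psi(\cdot/B)$. By invariance, $u(A)$ is the value of $U$ at the squared singular values of $A$. Let $E_{ij}$ be a matrix unit. We first show that, for every $i\le n$,
$$\tfrac12\big[u(X+\varepsilon E_{ij})+u(X-\varepsilon E_{ij})\big]\ \ge\ U(s+\varepsilon^2e_j).\tag{7}$$

For $i=j$, the numbers $(\sqrt{s_j}\pm\varepsilon)^2$ have average $s_j+\varepsilon^2$. So (7) follows from Lemma 7(i).

For $i\ne j$, the matrix $(X\pm\varepsilon E_{ij})^T(X\pm\varepsilon E_{ij})$ has diagonal $s+\varepsilon^2e_j$. By Schur's theorem, its eigenvalues majorize its diagonal. Both lists contain at least $m-k$ zeros, and deleting that many from each preserves majorization. So (7) follows from Lemma 7(ii).

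The left side of (7) is $u(X)+\frac{\varepsilon^2}{2}\partial_{ij}^2u(X)+o(\varepsilon^2)$. The right side is
$$u\Big(X+\big(\sqrt{s_j+\varepsilon^2}-\sqrt{s_j}\big)E_{jj}\Big)=u(X)+\frac{\varepsilon^2}{2\sqrt{s_j}}\,\partial_{jj}u(X)+o(\varepsilon^2).$$
Hence $\partial_{ij}^2u(X)\ge\partial_{jj}u(X)/\sqrt{s_j}$. Summing over $i$ proves (6).

**Step 4. Building the coupling.** Substituting (5) and (6) into (4) gives
$$2M\le(s_j+n\lambda+c)\,b_j/n.$$
By (3), $V'(\lambda)\ge0$. Since $V$ is continuous at $0$, it is nondecreasing on $[0,\infty)$.

For each real $a$, the function $t\mapsto(a-t)_+$ is a uniform limit of test functions, by mollification. Therefore
$$\mathbb E\min(D_{\lambda_2},a)\le\mathbb E\min(D_{\lambda_1},a)\quad\text{for all }a.$$
Strassen's theorem for the increasing concave order states that integrable variables satisfying these inequalities have a coupling with $\mathbb E[D_{\lambda_2}\mid D_{\lambda_1}]\le D_{\lambda_1}$ (Shaked and Shanthikumar, 2007, Section 4.A).

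Given this pair, draw each $Z_{\lambda_i}$ independently from its conditional law given $D_{\lambda_i}$. Then $\mathbb E[D_{\lambda_2}\mid Z_{\lambda_1}]\le D_{\lambda_1}$. Since $D=(\bar R/R)^2$, this is the second inequality of the theorem. The first is Jensen's inequality. ∎

## B Proof for Lemma 7

*Proof of (i).* Condition on all columns except column $j$. Let $Q_j$ have eigenvalues $q_i\ge0$ and orthonormal eigenvectors $v_i$. By (2) and the Poisson mixture form of the noncentral chi-square law, $\mathcal D$ is distributed as
$$c\,d_j+\lambda\sum_iq_i\,\chi^2_{1+2N_i},\qquad N_i\sim\operatorname{Poisson}\big(s_j(v_i^Te_j)^2/(2\lambda)\big),$$
with independent summands. Increasing $s_j$ by $h$ thus adds an independent nonnegative variable whose law does not depend on $s_j$.

Let $\eta,\eta'$ be independent copies of that variable. The conditional second difference with step $h$ is
$$\mathbb E\big[\psi(\mathcal D+\eta+\eta')-\psi(\mathcal D+\eta)-\psi(\mathcal D+\eta')+\psi(\mathcal D)\big],$$
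which is nonnegative because $\psi$ is convex. Averaging over the other columns shows that $U$ is midpoint convex in $s_j$. It is also continuous, so it is convex. ∎

*Proof of (ii).* Let $s(Z)$ list the $k$ squared singular values of $Z$ in decreasing order. We have $\psi(\mathcal D(Z))=h(s(Z))$, where
$$h(s)=\psi\Big(c^{m-k}\prod_i(s_i+c)\Big).$$
The function $h$ is bounded, continuous, and symmetric. It is nondecreasing for $\prec$, because the logarithm is concave and $\psi$ is nonincreasing. We approximate the effect of the noise by alternating two steps, each of which preserves $\prec$.

**The generator.** Let $f$ be a symmetric polynomial with partial derivatives $f_i$, and let $\delta=|n-m|+1$. Then $f(s(Z))$ is a polynomial in $Z$. At $Z=A(s)$ with distinct positive $s_i$, its second derivatives are as follows:

- In the entry $(j,j)$, it is $4s_jf_{jj}+2f_j$.
- In each of the $|n-m|$ entries of row or column $j$ outside the leading $k\times k$ block, it is $2f_j$.
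- In an entry $(i,j)$ with $i\ne j$ inside that block, it is $2(s_if_i-s_jf_j)/(s_i-s_j)$.

The last formula holds because an entry $\varepsilon$ changes $s_i$ by $\varepsilon^2s_i/(s_i-s_j)$ and $s_j$ by $-\varepsilon^2s_j/(s_i-s_j)$, up to $O(\varepsilon^4)$. By invariance and continuity, half the Laplacian acts on $f$ as $\mathcal G_1+\mathcal G_2$, where
$$\mathcal G_1f=\sum_i(2s_if_{ii}+\delta f_i),\qquad \mathcal G_2f=2\sum_{i<j}\frac{s_if_i-s_jf_j}{s_i-s_j}.$$
Both operators map symmetric polynomials to symmetric polynomials of lower degree. Their exponentials are therefore finite sums, and
$$\mathbb Ef\big(s(A(s)+\sqrt\lambda G)\big)=e^{\lambda(\mathcal G_1+\mathcal G_2)}f(s).\tag{8}$$

**The first step.** The operator $e^{t\mathcal G_1}$ is realized by replacing each $s_i$, independently, with $\|\sqrt{s_i}\,e_1+\sqrt t\,g_i\|^2$, where $g_i\sim\mathcal N(0,I_\delta)$. This variable has the law of $2t\operatorname{Gamma}(\delta/2+N_i)$ with $N_i\sim\operatorname{Poisson}(s_i/(2t))$. The outputs are almost surely positive and distinct.

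We couple the outputs from $s\prec s'$ so that they remain ordered. Up to permutations, majorization is generated by finitely many transfers between two coordinates, and couplings can be composed. So it suffices to treat two coordinates with a fixed positive sum, using common randomness for the others. For such pairs, majorization is the order of $\alpha=\frac12|\log(s_1/s_2)|$.

The law of $N=N_1+N_2$ does not depend on $\alpha$, so we use the same $N$ for both inputs. Given $N$, the variable $N_1$ is binomial. Hence the mass function of $T=|N_1-N_2|$ is proportional to $\cosh(\alpha T)$ times a factor free of $\alpha$. When $\alpha=\infty$, we have $T=N$.

Given $N$ and $T$, the sum of the two outputs has law $2t\operatorname{Gamma}(\delta+N)$ and is independent of their ratio. We use the same sum for both inputs. Half the absolute logarithm of the ratio, which we call $\beta$, has density proportional to
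$$\cosh(T\beta)/(\cosh\beta)^{\delta+N}.$$

For $a'\ge a\ge0$, the ratio $\cosh(a'v)/\cosh(av)$ is nondecreasing in $v\ge0$. These monotone likelihood ratios make $T$ stochastically increasing in $\alpha$, and $\beta$ stochastically increasing in $T$. Quantile couplings now give ordered outputs.

**The second step.** On $W=\{s_1>\dots>s_k>0\}$, consider the flow $\Phi_t$ of
$$\dot s_i=2s_i\sum_{j\ne i}\frac1{s_i-s_j}.$$
Along this flow, $\sum_is_i$ grows at the constant rate $k(k-1)$, the product $\prod_is_i$ is constant, and
$$\frac{d}{dt}\sum_{i<j}\log(s_i-s_j)=\sum_i2s_i\Big(\sum_{j\ne i}\frac1{s_i-s_j}\Big)^2\ge0 .$$
So trajectories remain in compact subsets of $W$ over bounded times, and the flow exists for all $t\ge0$. Differentiating along it shows that $f\circ\Phi_t=e^{t\mathcal G_2}f$ on $W$ for symmetric polynomials $f$.

In the coordinates $S_q=s_1+\dots+s_q$, the equations become
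$$\dot S_q=q(q-1)+\sum_{i\le q<j}\varphi(s_i,s_j),\qquad\varphi(a,b)=\frac{2a}{a-b}.$$
On $a>b>0$, the function $\varphi$ is convex in each argument and increasing in $b$. We have $\partial/\partial S_l=\partial/\partial s_l-\partial/\partial s_{l+1}$ for $l<k$, and $\partial/\partial S_k=\partial/\partial s_k$. It follows that $\partial\dot S_q/\partial S_l\ge0$ for all $l\ne q$. Indeed, convexity in $a$ handles $l<q$, convexity in $b$ handles $q<l<k$, and monotonicity in $b$ handles $l=k$.

The Kamke–Müller theorem states that a $C^1$ vector field on a convex open set, whose Jacobian has nonnegative off-diagonal entries, has a forward flow that preserves the coordinatewise order (Smith, 1995, Chapter 3). Thus the partial sums stay ordered. Equal totals stay equal, so $\Phi_t$ preserves $\prec$.

**Passing to the limit.** Starting from $s$, repeat the following $L$ times with $t=\lambda/L$: apply the first step, sort, and apply the second step. Call the result $\xi_L(s)$. The couplings above give
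$$\mathbb Eh(\xi_L(s))\le\mathbb Eh(\xi_L(s'))\quad\text{for }s\prec s'.$$

For a symmetric polynomial $f$, we have $\mathbb Ef(\xi_L(s))=(e^{t\mathcal G_1}e^{t\mathcal G_2})^Lf(s)$. This converges to (8) by the Lie product formula, applied in the finite-dimensional space of symmetric polynomials of degree at most $\deg f$.

After a uniformly random permutation of the coordinates, all mixed moments therefore converge. The limit law has a finite exponential moment, since its coordinates are nonnegative and sum to $\|A(s)+\sqrt\lambda G\|_F^2$. The method of moments gives convergence in distribution. Hence $\mathbb Eh(\xi_L(s))\to U(s)$, and $U(s)\le U(s')$. ∎

## C Proof for Corollary 3

*Proof.* (a) Use the coupling of Theorem 2. Conditional power means are nondecreasing in their order. So for $p\ge-2$, the conditional $p$-th power mean of $R_{\lambda_2}$ given $Z_{\lambda_1}$ is at least $\kappa R_{\lambda_1}$. Taking $\|\cdot\|_p$ of both sides proves the claim. All these means are finite and positive, because $R_\lambda$ is bounded and $R_\lambda^{-2}$ is a polynomial in $G$.

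(b) The gradient of $\log R_\lambda$ with respect to $G$ is $-\sqrt\lambda\,Z(Z^TZ+cI)^{-1}$. It has at most $k$ nonzero singular values, each of the form $\sqrt\lambda\,a/(a^2+c)\le\sqrt{\lambda/(4c)}$. At both noise levels, $\log R_\lambda$ is therefore $v$-Lipschitz in $G$, with $v^2=\lambda_2k/(4nC)$.

A $v$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{\alpha(f-\mathbb Ef)}\le e^{\alpha^2v^2/2}$ for all real $\alpha$ (Boucheron et al., 2013, Theorem 5.5). Let $T=\log(R_{\lambda_2}/R_{\lambda_1})$. Under any joint law, the Cauchy–Schwarz inequality gives
$$\mathbb Ee^{-\alpha(T-\mathbb ET)}\le e^{2\alpha^2v^2}.$$
By part (a), $\mathbb ET\ge\log\kappa$. Chernoff's bound now gives $\mathbb P(T\le\log\kappa-t)\le e^{-t^2/(8v^2)}$, which is the claim. ∎

## D Proof for Theorem 4

Given finitely many vectors $v_e$ that span a Euclidean space, *volume sampling* selects an index set $S$ of a basis with probability proportional to $\det(v_e:e\in S)^2$. Its law is the determinantal measure of the subspace of vectors $(v_e^T\omega)_e$, where $\omega$ ranges over the Euclidean space. We use the following theorem of Lyons (2003, Section 6): if one subspace is contained in another, their determinantal measures have a coupling in which the first sample is contained in the second.

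*Proof.* With $\Sigma=X^TX/n$, the averaged ratio is proportional to
$$\det\big(I+\Sigma^{1/2}(CI+\Lambda)^{-1}\Sigma^{1/2}\big)^{-1/2}.$$
This is nondecreasing in $\Lambda$. Since $\|R\|_{-2}=\bar R\,(\mathbb ED)^{-1/2}$, it remains to show that $\mathbb ED$ depends on the noise only through $\Lambda$ and is nonincreasing in $\Lambda$.

**A formula for $\mathbb ED$.** For matrices $A_1,\dots,A_n$, let $\Psi(A_1,\dots,A_n)$ be the sum of the coefficients of all squarefree monomials in $\det(cI+\sum_it_iA_i)$, including the constant term. This function is affine in each $A_i$. If every $A_i$ has rank at most one, all monomials are squarefree, so $\Psi=\det(cI+\sum_iA_i)$. Independence of the rows gives
$$\mathbb E\,\mathcal D(Z)=\Psi(x_1x_1^T+\Lambda,\dots,x_nx_n^T+\Lambda).$$
Expand
$$\det\Big(cI+\sum_it_ix_ix_i^T+\tau\Lambda\Big)=\sum_{T\subseteq[n],\ l\ge0}a_{T,l}\,\tau^l\prod_{i\in T}t_i,$$
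and substitute $\tau=\sum_it_i$. If $|T|=j$, the squarefree coefficients of $(\sum_it_i)^l\prod_{i\in T}t_i$ sum to $(n-j)(n-j-1)\cdots(n-j-l+1)$. Therefore
$$\mathbb E\,\mathcal D(Z)=\sum_{T,l}a_{T,l}\,n^l\,w(|T|,l),\qquad w(j,l)=\prod_{q=j}^{j+l-1}\Big(1-\frac qn\Big)_+ .$$

Now form a list of three types of vectors:

- the *signal* vectors $x_1,\dots,x_n$;
- finitely many *noise* vectors whose outer products sum to $n\Lambda$;
- the *penalty* vectors $\sqrt c\,e_1,\dots,\sqrt c\,e_m$.

Their outer products sum to $n\mathbb EH$. Draw $S$ from this list by volume sampling, and let $J$ and $L$ count its signal and noise vectors. By the Cauchy–Binet formula,
$$\mathbb P(J=j,L=l)=\sum_{|T|=j}\frac{a_{T,l}\,n^l}{\det(n\mathbb EH)}.$$
Hence
$$\mathbb ED=\mathbb E\,w(J,L).\tag{9}$$

**Monotonicity.** The matrix $\Lambda_2-\Lambda_1$ is a sum of positive semidefinite matrices of rank one. So it suffices to append one noise vector $v\ne0$ to the list. Let $S'$ be a volume sample from the longer list.

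Given $v\notin S'$, the set $S'$ has the law of $S$.

Given $v\in S'$, the set $S'\setminus\{v\}$ is a volume sample from the old vectors projected onto $v^\perp$. Its subspace is $\{(v_e^T\omega)_e:\omega\perp v\}$, which is contained in the subspace for $S$. By Lyons's theorem, we can couple the samples so that $S'$ is obtained from $S$ by exchanging one vector for $v$.

In either case, the new counts are $(J,L)$, $(J,L+1)$, or $(J-1,L+1)$, and the last requires $J\ge1$. Finally,
$$w(j,l+1)=\Big(1-\frac{j+l}{n}\Big)_+w(j,l),\qquad w(j-1,l+1)=\Big(1-\frac{j-1}{n}\Big)w(j,l).$$
Both are at most $w(j,l)$, so (9) does not increase. ∎

## E Proof for Proposition 5

*Proof.* For $m=1$, we have $\mathbb ED=1$ under any noise. Hence $\|R\|_{-2}=\bar R$.

(a) The first claim follows from this identity. For the second, repeating samples leaves $\mathbb EH$ unchanged, and $H\to\mathbb EH$ in $L^q$ for every finite $q$. Thus $R^{-2}\to\bar R^{-2}$ in $L^1$. Since $R$ is also uniformly bounded, $\|R\|_p\to\bar R$ for every $p\ge-2$.

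(b) Take $m=1$ and first let $X=0$. Then $\bar R_\lambda=R_0$, and $R_\lambda$ is not constant. So $\|R_\lambda\|_p<\|R_\lambda\|_{-2}=R_0$. Both $\|R_\lambda\|_p$ and $R_0$ are continuous in $X$, so the inequality persists for small nonzero $X$.

(c) Let $r=\lambda/(C+\lambda)$. Up to a factor independent of $\lambda$, the variable $R_\lambda^{-2}$ equals
$$T_\lambda=\tfrac1n\big\|X/\sqrt{C+\lambda}+\sqrt r\,G\big\|^2+1-r.$$
For $\lambda>0$, we have $t^{-1}\log\mathbb P(T_\lambda>t)\to-n/(2r)$ as $t\to\infty$, while $T_0$ is constant. Since $r$ strictly increases with $\lambda$, we get $\mathbb P(T_{\lambda_2}>t)>\mathbb P(T_{\lambda_1}>t)$ for large $t$. This rules out $R_{\lambda_2}\ge R_{\lambda_1}$ almost surely.

(d) Take $n=m=1$ and $X=1$. Then $D=1\pm2\sqrt\lambda/(1+\lambda+C)$ with equal probabilities. For $p>-2$, the quantity $\|R\|_p/\bar R=\|D^{-1/2}\|_p$ exceeds $1$ at every $\lambda>0$ and tends to $1$ as $\lambda\to\infty$. It is therefore not nondecreasing. ∎

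## F Proof for Proposition 6

*Proof.* Take two samples $x_i=\xi_ie_1$. Write $\langle\cdot\rangle$ for the average over $i=1,2$, with derivatives of $\ell$ evaluated at $y_i$ unless an argument is shown.

We start with $C=0$. Put $t=\lambda^{-1/2}$ and $v=\sqrt\lambda\,\omega$. In these coordinates, the hypothesis space does not depend on $t$, and the averaged loss is
$$L_t(v)=\big\langle\mathbb E\,\ell(y_i-t\xi_iv_1-v^Tg)\big\rangle,\qquad g\sim\mathcal N(0,I_m).$$
This function is smooth in $(t,v)$ and has a positive definite Hessian in $v$. At $t=0$, its minimizer is $0$. By the implicit function theorem, for small $t$ its minimizer is $\nu(t)e_1$, where
$$\nu(t)=bt+O(t^2),\qquad b=\langle\xi\ell'\rangle/\langle\ell''\rangle .$$
The Hessian at the minimizer is $\operatorname{diag}(\eta_0(t),\eta(t),\dots,\eta(t))$. Neither $\eta_0$ nor $\eta$ depends on $m$, and
$$\eta(t)=\big\langle\mathbb E\,\ell''\big(y_i-\nu(t)(t\xi_i+g_1)\big)\big\rangle=\langle\ell''\rangle+\alpha t^2+O(t^3),$$
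where $\alpha=-b\langle\xi\ell'''\rangle+\tfrac12b^2\langle\ell''''\rangle$.

We choose the data so that $\alpha<0$. There are two cases.

- Suppose $\ell'''$ is not a constant multiple of $\ell'$. Choose $y_1,y_2$ so that the vectors $(\ell'(y_i))_i$ and $(\ell'''(y_i))_i$ are linearly independent. Then choose $\xi$ so that $b=1$ and $\langle\xi\ell'''\rangle$ is large.
- Suppose $\ell'''=\mu\ell'$, so that $\ell''''=\mu\ell''$. If $\mu<0$, then $\ell''$ is a sinusoid, contradicting $\ell''>0$. If $\mu=0$, then $\ell$ is quadratic. So $\mu>0$, and $\alpha=-\frac12\mu b^2\langle\ell''\rangle<0$ for any data with $b\ne0$.

For small $t_1>0$ and $t_2=t_1/2$, we now have $\eta(t_2)>\eta(t_1)$. For large $m$, the Hessian determinant $\eta_0\eta^{m-1}$ is therefore strictly larger at $t_2$, which is the higher noise level.

For $C\ge0$, the penalty is $Ct^2\|v\|^2$, and the hypothesis space is $(1+Ct^2)\|v\|^2\le\hat L_{\max}$. As $\theta\to0$, the averaged ratio divided by $\theta^{m/2}$ converges to a constant, independent of $t$ and $C$, times
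$$(1+Ct^2)^{m/2}\big(\text{Hessian determinant at the minimizer}\big)^{-1/2}.$$
At $C=0$, this limit is strictly smaller at $t_2$ than at $t_1$. It is continuous in $C$, again by the implicit function theorem. Choosing $C>0$ small and then $\theta>0$ small completes the proof. ∎
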